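# Sheared Interpolants: Almost Lipschitz Solutions of the Prescribed Jacobian Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $\det Du=f$ is solved on the torus of dimension $d\ge2$ for data that are only measurable and bounded between positive constants. Such data are known not to admit bi-Lipschitz solutions in general, and the available constructions give Hölder or Sobolev exponents that deteriorate with the bounds on $f$. We show that this deterioration is unnecessary. There is always a homeomorphic solution that belongs, together with its inverse, to $W^{1,p}$ for every finite $p$. There is also one that has, together with its inverse, modulus of continuity $r\log^6(1/r)$. The first result is optimal in the Sobolev scale, and the second is optimal up to the power of the logarithm. The proofs apply random shears to the density, so that the remaining transport is almost one-dimensional. An application to separated nets is given.

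## 1 Introduction

### 1.1 Background and motivation

Moser (1965) proved that every smooth positive probability density $f$ on the torus is the Jacobian determinant of a diffeomorphism:
$$\det Du=f. \tag{1.1}$$
In Hölder spaces the solution can be taken one derivative smoother than the data (Dacorogna and Moser, 1990). The problem changes character when one only knows that
$$\Lambda^{-1}\le f\le\Lambda. \tag{1.2}$$
A gain of one derivative would now mean a bi-Lipschitz solution, and Burago and Kleiner (1998) and McMullen (1998) showed that there need not be one. Rivière and Ye (1996) and McMullen (1998) constructed bi-Hölder solutions, with an exponent that depends on $\Lambda$. Optimal transport gives solutions in $W^{1,1+\varepsilon}$, with $\varepsilon$ again depending on $\Lambda$.

This leaves open how much of the derivative is really lost. To our knowledge, it was not known whether (1.2) guarantees a solution in $W^{1,d}$, the natural space for the equation, or a solution that is Hölder of every order less than one.

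We answer both questions using random shears. For the second, the shear is followed by the heat flow, which can be written in terms of the stochastic interpolants of Albergo, Boffi, and Vanden-Eijnden (2025). In their framework one designs a random bridge between two densities, smoothed by a Gaussian latent variable. The conditional expectation of its velocity then generates an exact transport, whatever the design. Here the shear adapts the bridge to $f$. Write points as $(x,y)$, where $y$ is the last coordinate, and consider
$$w_t=\big(x_0-\phi(y_0),\,y_0\big)+tz,\qquad (x_0,y_0)\sim f,\quad z\sim\mathsf N(0,\mathrm{Id}), \tag{1.3}$$
where $\phi$ is a random function that is slightly rougher than Lipschitz. The paper rests on the following observation:

> *After a random shear, the probability flow stretches space essentially in the $y$ direction alone, and the total stretch in one direction is a ratio of densities.*

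By (1.2) this ratio is bounded, however many scales contribute to it. The cost is paid by the shear, and shears in a common direction add rather than multiply.

### 1.2 Main contributions and organization

Section 2 develops the interpolant (1.3).

- In Section 2.2 we show that the probability flow is bi-Lipschitz under a condition that involves only the $x$-derivatives of the interpolant density.
- In Section 2.3 we show that a random shear enforces this condition. This gives a solution of (1.1) with modulus of continuity $r\log^6(1/r)$ (**Theorem 6**).

Section 3 localizes the construction and gives applications.

- In Section 3.1 we apply shears on sets of exponentially small measure to reduce bounded data to continuous data.
- In Section 3.2 we deduce that (1.1) has a solution in $W^{1,p}$ for all $p<\infty$ (**Theorem 12**).
- In Section 3.3 we obtain a polylogarithmic distortion bound for periodic separated nets.

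Section 4 lists what remains open. The longer proofs are in Appendix A.

### 1.3 Related work

**Prescribed Jacobians.** Ye (1994) treated Sobolev data. Rivière and Ye (1996) obtained every Hölder exponent below one for continuous data. Guerra, Koch, and Lindberg (2021) discuss the existence problem for data in Lebesgue spaces and prove non-existence results for unbounded data. Fischer and Kneuss (2019) construct bi-Sobolev solutions of the planar inequality $\det Du\ge f$. For $p<d$, Koumatos, Rindler, and Wiedemann (2015) solve the pointwise equation in $W^{1,p}$, but their maps need not be homeomorphisms or transport $f$.

**Obstructions.** Dymond and Kaluža (2023) strengthened the counterexamples of 1998. For some $\alpha_0(d)>0$, there are positive continuous densities on a cube that admit no solution for which $u$ and $u^{-1}$ both have modulus $Cr\log^{\alpha_0}(1/r)$.

**Optimal transport.** The optimal map is in every $W^{1,p}$ when $f$ is continuous (Caffarelli, 1990). Under (1.2) it is in $W^{1,1+\varepsilon}$ (De Philippis, Figalli, and Savin, 2013; Schmidt, 2013). The examples of Wang (1995) show that no exponent $p>1$ works for the Monge–Ampère equation independently of $\Lambda$.

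**Heat flow, averaging, and truncation.** The heat equation was used to build transport maps by Avinyó, Solà-Morales, and València (2003) and by Kim and Milman (2012). Lipschitz estimates that require no regularity in one variable are known for linear elliptic systems (Dong, 2012). Our shear estimates are relatives of averaging along random curves (Davie, 2007) and of velocity averaging (Golse et al., 1988). The reduction of an excess by repeated smoothing on disjoint balls follows an idea of Müller (1999).

### 1.4 Notation

Throughout, $d\ge2$, $m=d-1$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Points are written $w=(x,y)$, where $x$ has $m$ coordinates, and $|w-w'|$ is the flat distance. Functions on the torus are identified with periodic functions. We write $|E|$ for Lebesgue measure, $\langle h\rangle_E$ for the mean of $h$ over $E$, and $\gamma_t$ for the centered Gaussian density with covariance $t^2\mathrm{Id}$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$ and $\Lambda$.

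## 2 Sheared interpolant framework

### 2.1 Definitions and assumptions

Let $\mathcal D_\Lambda$ be the set of Borel probability densities on $\mathbb T^d$ that satisfy (1.2).

**Definition 1 (Realization).** A homeomorphism $u$ of $\mathbb T^d$ *realizes* $f$ if $|u(E)|=\int_Ef$ for every Borel set $E$. Equivalently, $u$ pushes $f$ forward to the uniform density.

This is the usual weak form of (1.1).

**Definition 2 (Sheared interpolant).** Given $f\in\mathcal D_\Lambda$ and a continuous $\phi:\mathbb T\to\mathbb R^m$, let $\psi(x,y)=(x+\phi(y),y)$. The *sheared interpolant* is
$$w_t=\psi^{-1}(w_*)+tz \pmod{\mathbb Z^d},\qquad t\ge0,$$
where $w_*\sim f$ and $z\sim\mathsf N(0,\mathrm{Id})$ are independent.

The map $\psi$ preserves measure, so $w_t$ has density $\rho_t=(f\circ\psi)*\gamma_t$. This density joins $f\circ\psi$ at $t=0$ to the uniform density at $t=\infty$.

The shears are themselves built from interpolants, with $y$ in the role of time. We chain together copies of the trigonometric interpolant used by Albergo et al. (2025).

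**Definition 3 (Latent path).** Let $(z_i)$ be independent standard Gaussian vectors in $\mathbb R^m$, called *nodes*. The *latent path of mesh $h$* is
$$\omega(y)=\cos(\tfrac\pi2s)\,z_i+\sin(\tfrac\pi2s)\,z_{i+1},\qquad y=(i+s)h,\quad s\in[0,1].$$
On $\mathbb T$ we take $h=2^{-n}$ with $n\geq 1$ and read the indices modulo $2^n$.

The path is locally Lipschitz, has law $\mathsf N(0,\mathrm{Id})$ at every $y$, and takes independent values at distance at least $2h$.

### 2.2 Probability flow and bi-Lipschitz control

The density solves $\partial_t\rho_t=t\Delta\rho_t$. This is the transport equation $\partial_t\rho_t+\nabla\cdot(b_t\rho_t)=0$ with velocity
$$b_t(w)=\mathbb E[z\mid w_t=w]=-t\nabla\log\rho_t(w). \tag{2.1}$$
Our first result controls the flow of $b$ with no hypothesis on $\partial_y\rho_t$.

**Proposition 4 (Bi-Lipschitz flow).** *If*
$$I(\phi):=\int_0^\infty\|\nabla_x\rho_t\|_\infty\,dt<\infty,$$
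*then $f\circ\psi$ is realized by a homeomorphism $v$ such that $v$ and $v^{-1}$ are Lipschitz with constant $\Lambda^2e^{CI(\phi)}$.*

Appendix A.1 proves this by splitting $Db_t$ into an integrable part and a part that is a total derivative along trajectories.

### 2.3 Choice of the shear

Set
$$\varpi(r)=\sum_{n\ge1}n^5\min(r,2^{-n}).$$
This function is concave and nondecreasing, and $\varpi(r)\le Cr\log^6(2+1/r)$.

**Proposition 5 (Good shears).** *For every $f\in\mathcal D_\Lambda$ there is $\phi$ with $I(\phi)\le C$ and $|\phi(y)-\phi(y')|\le C\varpi(|y-y'|)$.*

In Appendix A.2 we obtain $\phi$ as a sum of latent paths, one for each dyadic scale. The two propositions give our first main result.

**Theorem 6 (Almost Lipschitz solutions).** *Every $f\in\mathcal D_\Lambda$ is realized by a homeomorphism $u$ such that, with $r=|w-w'|$,*
$$|u(w)-u(w')|+|u^{-1}(w)-u^{-1}(w')|\le C\,r\log^6(2+1/r).$$

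*Proof.* Take $\phi$ from Proposition 5 and $v$ from Proposition 4, and set $u=v\circ\psi^{-1}$. Then $|u(E)|=\int_{\psi^{-1}(E)}f\circ\psi=\int_Ef$. Both $\psi$ and $\psi^{-1}$ have modulus $C\varpi$, and $\varpi(Kr)\le K\varpi(r)$ for $K\ge1$. ∎

**Remark.** By the result of Dymond and Kaluža recalled in Section 1.3, the exponent $6$ cannot be replaced by $\alpha_0(d)$. The worst-case loss relative to Lipschitz continuity therefore lies between two powers of the logarithm.

## 3 Extensions and applications

### 3.1 Local shears

The shear in Proposition 5 is rough at every height $y$, and so it gives no Sobolev bound. We now shear only where it is needed.

The aim is to bring the density into the form $1+\partial_yg$ with $\nabla g$ under control, since such a density is realized by $(x,y)\mapsto(x,y+g(x,y))$. We measure progress as follows.

**Definition 7 (Approximate primitive).** An *approximate primitive* of a bounded function $f$ is a triple $(g,L,e)$, with $g\in H^1_{\rm loc}$, $L\ge0$ a number, and $0\le e\in L^2_{\rm loc}$, such that almost everywhere
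$$|f-1-\partial_yg|\le e,\qquad |\nabla_xg|\le L+e.$$
We call $e$ the *excess*. On the torus, $g$ and $e$ are periodic.

The next lemma says that a single realization of a fast shear acts like its expectation, up to a $y$-derivative and a small error. It requires no regularity of the function being sheared.

**Lemma 8 (Averaging).** *Let $f\in L^2(\mathbb R^d)$, let $\omega$ be a latent path of mesh $h$, and let $s:\mathbb R\to[0,\infty)$ be measurable. Suppose that $f(\cdot,y)=0$ unless $s(y)\ge s_0$, where $0<s_0\le1$. Set*
$$F(x,y)=f\big(x+s(y)\omega(y),y\big)-\mathbb Ef\big(x+s(y)\omega(y),y\big).$$
*Then $F=\partial_yG+R$, where*
$$\mathbb E\big[\|G\|_2^2+\|\nabla_xG\|_2^2+\|R\|_2^2\big]\le C\,\frac h{s_0}\,\|f\|_2^2 .$$

Fix $M=2\Lambda^2$ and $q=1+(2d+4)(d+5)$. By a *$\kappa$-shear* we mean a bi-Lipschitz homeomorphism with continuous Jacobian determinant such that it and its inverse have the form $(x,y)\mapsto(X(x,y),y)$ with
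$$|X-x|+\|D_xX-\mathrm{Id}\|\le C\sqrt\kappa,\qquad|\partial_yX|\le C\kappa^{-q}. \tag{3.1}$$
Let $B$ be the open unit ball of $\mathbb R^m$ and let $Z=B\times(-1,1)$.

**Lemma 9 (Local improvement).** *Let $0<\kappa\le c$ and $\eta=\kappa^{d+1}$. Let $f:\mathbb R^d\to[-M,M]$ have an approximate primitive $(g,L,e)$ with*
$$\langle e^2\rangle_Z\le\langle e^2\rangle_{Z/8}=\eta^2.$$
*Then there are a $\kappa$-shear $\Psi$ equal to the identity off $Z$, a function $g'\in H^1_{\rm loc}$ equal to $g$ off $Z$, and $e'\geq0$ such that on $Z$*
$$|f\circ\Psi-1-\partial_yg'|\le C\kappa(L+1)+e',\qquad|\nabla_xg'|\le(1+C\kappa)L+C+e', \tag{3.2}$$
*and*
$$\int_Ze'^2\le\int_Ze^2-\frac12\int_{Z/8}e^2. \tag{3.3}$$

A covering argument turns this into a contraction of the total excess. The bounded error in (3.2) is absorbed by a continuous factor.

**Proposition 10 (One step).** *There is $\theta=\theta(d)<1$ with the following property. Let $0<\kappa\le c$ and $0<\delta\le c\kappa^{2d+2}$. Let $f:\mathbb T^d\to[M^{-1},M]$ have an approximate primitive $(g,L,e)$ with $\|e\|_2^2\le\delta$. Then there are a $\kappa$-shear $\Psi$ and a continuous function $\sigma$, with $|\sigma|\le C\kappa(L+1)$, such that $(1-\sigma)\,f\circ\Psi$ has an approximate primitive $(g^+,L^+,e^+)$ satisfying*
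$$L^+=(1+C\kappa)L+C,\qquad\|e^+\|_2^2\le\theta\delta.$$
*Moreover, $\Psi=\mathrm{id}$ and $g^+=g$ outside a set $\Omega$ with $|\Omega|\le C\kappa^{-2d-2}\delta$.*

These three statements are proved in Appendices A.3–A.5.

### 3.2 Sobolev solutions

Let $\mathcal G$ be the set of homeomorphisms $u$ of $\mathbb T^d$, homotopic to the identity, such that $u$ and $u^{-1}$ belong to $W^{1,p}$ for all $p<\infty$ and increase measure by at most a bounded factor.

This set is a group. To see it, mollify the outer map in a composition. The chain rule and Hölder's inequality give
$$\|D(u_1\circ u_2)\|_p\le K\|Du_1\|_{2p}\|Du_2\|_{2p},$$
where $K$ depends only on how $u_2$ distorts measure.

We iterate Proposition 10 with $\kappa$ of order $j^{-4}$ at step $j$. The derivatives then grow polynomially in $j$, on sets whose measure decays exponentially. Appendix A.6 passes to the limit and obtains:

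**Theorem 11 (Reduction to continuous data).** *For every $f\in\mathcal D_\Lambda$ there is $v\in\mathcal G$ that pushes $f$ forward to a continuous positive density.*

We combine this with a known result. Let $\rho$ be a continuous positive probability density on $\mathbb T^d$. The optimal map from $\rho$ to the uniform density is a homeomorphism homotopic to the identity. It is induced by the gradient of a strictly convex Alexandrov solution of $\det D^2U=\rho$ (Cordero-Erausquin, 1999). Such solutions lie in $W^{2,p}_{\rm loc}$ for all finite $p$ when the right-hand side is continuous and positive (Caffarelli, 1990). The same applies to the Legendre transform of $U$, so the optimal map belongs to $\mathcal G$.

**Theorem 12 (Sobolev solutions).** *Every $f\in\mathcal D_\Lambda$ is realized by a homeomorphism $u$ with*
$$u,\,u^{-1}\in\bigcap_{p<\infty}W^{1,p},\qquad\det Du=f\quad\text{almost everywhere}.$$

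*Proof.* Follow the map of Theorem 11 by the optimal map for the resulting continuous density. The composition $u$ lies in $\mathcal G$ and realizes $f$. Since $u\in W^{1,p}$ with $p>d$, it is differentiable almost everywhere, and the area formula gives $|\det Du|=f$. The sign is positive because $u$ is a homeomorphism of degree one. ∎

**Remark.** The examples of Burago–Kleiner and McMullen exclude $p=\infty$, so the range of exponents is optimal.

**Remark.** Any two densities in $\mathcal D_\Lambda$ are connected by a map in $\mathcal G$, namely $u_1^{-1}\circ u_0$, where $u_0$ and $u_1$ realize them. Theorems 6 and 12 also solve (1.1) on any bounded domain of $\mathbb R^d$, without boundary conditions: extend $f$ periodically, normalize it, lift the solution to $\mathbb R^d$, and dilate.

### 3.3 Separated nets

The counterexamples of 1998 were constructed to show that a separated net need not be bi-Lipschitz to a lattice. Theorem 6 limits how fast this failure can develop.

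**Corollary 13.** *Let $n\ge2$, and let $\mathcal N\subset\mathbb R^d/n\mathbb Z^d$ be an $r_0$-separated, $r_1$-dense set of $n^d$ points. There is a bijection $\mathcal N\to\mathbb Z^d/n\mathbb Z^d$ that is Lipschitz, together with its inverse, with constant $C(d,r_0,r_1)\log^6n$.*

*Proof.* Let $f=1/|V_p|$ on the Voronoi cell $V_p$ of $p\in\mathcal N$. After rescaling, Theorem 6 gives $u$ with $|u(V_p)|=1$ and
$$|u^{\pm1}(w)-u^{\pm1}(w')|\le C(1+|w-w'|)\log^6n.$$
The matrix $|u(V_p)\cap(k+[0,1)^d)|$ is doubly stochastic. By Birkhoff's theorem there are a bijection $p\mapsto k(p)$ and points $w_p\in V_p$ with $u(w_p)\in k(p)+[0,1)^d$. Apply the displayed bound to the points $w_p$ and to their images, and use that both sets are separated. ∎

## 4 Conclusion

For bounded positive data, the prescribed Jacobian equation gains a full derivative in every $L^p$ with $p<\infty$, and it misses the Lipschitz class by at most a power of the logarithm. Both facts come from adapting shears to the data.

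Several questions remain. We have not determined the best power of the logarithm. Theorems 6 and 12 produce different maps, and our Sobolev bounds depend on $f$ itself, not only on $\Lambda$. We have also not treated the Dirichlet condition $u=\mathrm{id}$ on the boundary of a domain.

## Appendix A. Proofs

### A.1 Proof of Proposition 4

For $t>0$, the density $\rho_t$ is smooth and lies in $[\Lambda^{-1},\Lambda]$. Let $X_{s,t}$ be the flow of (2.1) from time $s>0$ to time $t>0$. It pushes $\rho_s$ to $\rho_t$, and its inverse is $X_{t,s}$.

Let $\Pi=\operatorname{diag}(0,\dots,0,1)$ and write
$$Db_t=(\nabla\cdot b_t)\,\Pi+N_t.$$
The last diagonal entry of $N_t$ is $t\Delta_x\log\rho_t$. Every other entry is $-t\partial_i\partial_j\log\rho_t$, with at least one derivative in $x$.

Since $\rho_t=\rho_{t/2}*\gamma_{t\sqrt3/2}$, we have
$$\|\nabla_x\rho_t\|_\infty+t\|\nabla\nabla_x\rho_t\|_\infty\le C\|\nabla_x\rho_{t/2}\|_\infty.$$
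Also $t\|\nabla\rho_t\|_\infty\le C$. Hence $\|N_t\|_\infty\le C\|\nabla_x\rho_{t/2}\|_\infty$, and $\int_0^\infty\|N_t\|_\infty\,dt\le CI(\phi)$.

Fix $s$ and $w$, and set $Q_t=\operatorname{diag}\big(1,\dots,1,\rho_t(X_{s,t}(w))\big)$. The transport equation gives $\dot Q_t=-(\nabla\cdot b_t)Q_t\Pi$ along the trajectory. Therefore
$$\frac{d}{dt}\big(Q_t\,DX_{s,t}\big)=Q_tN_tQ_t^{-1}\,\big(Q_t\,DX_{s,t}\big).$$
As $\|Q_t^{\pm1}\|\le\Lambda$, Grönwall's lemma yields $\|DX_{s,t}\|\le\Lambda^2e^{CI(\phi)}$, for $s$ and $t$ in either order.

By the Arzelà–Ascoli theorem, $X_{1/n,n}$ and its inverse converge uniformly along a subsequence to mutually inverse maps $v,v^{-1}$ with this Lipschitz bound. Since $\rho_{1/n}\to f\circ\psi$ and $\rho_n\to1$ in $L^1$, the map $v$ realizes $f\circ\psi$. ∎

### A.2 Proof of Proposition 5

Let $\omega_n$, $n\ge1$, be independent latent paths on $\mathbb T$ of mesh $2^{-n}$. Set
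$$\phi=\sum_{n\ge1}a_n\omega_n,\qquad a_n=n^{9/2}2^{-n}.$$
The series converges uniformly almost surely. With probability at least $3/4$, for every $n$ all $2^n$ nodes of $\omega_n$ have norm at most $C\sqrt n$. On this event the $n$th term has increments at most $Cn^5\min(r,2^{-n})$ over distance $r$. Thus $\phi$ has modulus $C\varpi$.

Fix $k\ge1$, $t=2^{-k}$, and a point $(x,y)$. Let $P_t$ be Gaussian convolution in $x$ alone, and let $\bar\gamma_t\le C/t$ be the periodized one-dimensional Gaussian. Then
$$t\nabla_x\rho_t(x,y)=\int_{\mathbb T}\bar\gamma_t(y-y')\,(t\nabla_xP_tf)\big(x+\phi(y'),y'\big)\,dy', \tag{A.1}$$
and $|t\nabla_xP_tf|\le C$. Choose $n\ge k$ with $k^{10/3}\le2^{n-k}<2k^{10/3}$, and condition on all paths except $\omega_n$.

*Mean.* Each $\omega_n(y')$ is standard Gaussian. Gaussian integration by parts and $|P_tf|\le\Lambda$ bound the conditional mean of (A.1) by
$$Ct/a_n\le Ck^{10/3-9/2}=Ck^{-7/6}.$$

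*Fluctuation.* Changing the $i$th node of $\omega_n$ alters $\phi$ on two adjacent intervals of length $2^{-n}$. It therefore changes (A.1) by at most $C\mu_i$, where $\mu_i$ is the mass that $\bar\gamma_t(y-\cdot)$ gives to these intervals. Since $\sum_i\mu_i\le2$ and $\mu_i\le C2^{k-n}$, we have $\sum_i\mu_i^2\le Ck^{-10/3}$. By McDiarmid's bounded differences inequality, applied to each coordinate, (A.1) deviates from its conditional mean by more than $Kk^{-7/6}$ with probability at most $Ce^{-cK^2k}$.

Apply these bounds at the $4^{dk}$ points of a grid of mesh $4^{-k}$, for every $k$. If $K=K(d,\Lambda)$ is large, the total failure probability is less than $1/4$. The function (A.1) is $C/t$-Lipschitz, so passing from the grid to all points costs $C2^{-k}$. Hence some $\phi$ with the required modulus satisfies
$$2^{-k}\|\nabla_x\rho_{2^{-k}}\|_\infty\le Ck^{-7/6}\qquad\text{for all }k\ge1.$$
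Finally, $\|\nabla_x\rho_t\|_\infty$ is nonincreasing in $t$, and by Fourier expansion it is at most $Ce^{-ct^2}$ for $t\ge1$. Therefore $I(\phi)\le C+C\sum_kk^{-7/6}\le C$. ∎

### A.3 Proof of Lemma 8

Let $U=(1-\Delta)^{-1}F$, $G=-\partial_yU$, and $R=(1-\Delta_x)U$. Then $F=\partial_yG+R$.

Write $(\xi,\nu)$ for the frequencies dual to $(x,y)$, and $[\xi]=(1+|\xi|^2)^{1/2}$. The sum $\|G\|_2^2+\|\nabla_xG\|_2^2+\|R\|_2^2$ is the quadratic form in $F$ with multiplier $[\xi]^2/([\xi]^2+\nu^2)$. In the variable $y$, this multiplier is convolution with $\frac12[\xi]e^{-[\xi]|y|}$. If $\hat f$ denotes the unitary Fourier transform in $x$, the expectation of the sum is therefore
$$\iiint\frac{[\xi]}2e^{-[\xi]|y-y'|}\,\hat f(\xi,y)\overline{\hat f(\xi,y')}\;\Gamma_\xi(y,y')\,dy\,dy'\,d\xi, \tag{A.2}$$
where $\Gamma_\xi$ is the covariance function of $y\mapsto e^{is(y)\xi\cdot\omega(y)}$.

Let $\varrho$ be the correlation between corresponding coordinates of $\omega(y)$ and $\omega(y')$. By Definition 3, $\varrho=0$ if $|y-y'|\ge2h$. Otherwise
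$$0\le\varrho\le\cos\frac{\pi|y-y'|}{4h}.$$
With $s=s(y)$ and $s'=s(y')$,
$$\Gamma_\xi=e^{-|\xi|^2(s^2+s'^2)/2}\big(e^{|\xi|^2ss'\varrho}-1\big).$$
Only $s,s'\ge s_0$ contribute to (A.2), and for these
$$0\le\Gamma_\xi\le\mathbf 1_{|y-y'|<2h}\,\exp\big(-c\,s_0^2|\xi|^2|y-y'|^2/h^2\big).$$
The integral of the right-hand side in $y'$ is at most
$$\min\Big(4h,\frac{Ch}{s_0|\xi|}\Big)\le\frac{Ch}{s_0[\xi]}.$$
In (A.2), bound the exponential by $1$ and use $2|\hat f(\xi,y)\hat f(\xi,y')|\le|\hat f(\xi,y)|^2+|\hat f(\xi,y')|^2$. The lemma follows. ∎

### A.4 Proof of Lemma 9

**Step 1: translations of a ball.** The map $\Theta(x)=x/(1-|x|^2)$ is a diffeomorphism from $B$ onto $\mathbb R^m$. It satisfies
$$1\le\det D\Theta\le2(1+|\Theta|)^{m+1},\qquad\|D\Theta(x)\|\le C(1-|x|)^{-2}.$$
For $a\in\mathbb R^m$, let $\Phi_a=\Theta^{-1}(\Theta+a)$ on $B$ and $\Phi_a=\mathrm{id}$ elsewhere. This is the time-one flow of the field
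$$V_a(x)=(1-|x|^2)_+\Big(a-\frac{2(a\cdot x)\,x}{1+|x|^2}\Big),$$
which equals $D\Theta(x)^{-1}a$ on $B$.

The field $V_a$ is bounded by $C|a|$ and is $C|a|$-Lipschitz. Its divergence tends to $0$ at $\partial B$, so it is continuous on $\mathbb R^m$. Consequently $\det D\Phi_a(x)$ is continuous in $(a,x)$, and
$$\Phi_a^{-1}=\Phi_{-a},\qquad|\Phi_a-\Phi_{a'}|\le C|a-a'|,\qquad\|D\Phi_a-\mathrm{Id}\|\le e^{C|a|}-1. \tag{A.3}$$

Let $\zeta(y)=\min\{1,2(1-|y|)_+\}$. For a standard Gaussian $z\in\mathbb R^m$, define
$$\Psi^z(x,y)=\big(\Phi_{\kappa\zeta(y)z}(x),y\big),\qquad Af=\mathbb E[f\circ\Psi^z].$$
Each $\Psi^z$ is the identity off $Z$. Put $W=e^{C_0\kappa|z|}$, where $C_0=C_0(d)$ is large enough that $\|D\Psi^z-\mathrm{Id}\|\le W-1$ and $\det D\Psi^z\ge1/W$.

**Step 2: replacing the average by one map.** Set $\tau=(\kappa\eta)^2$ and $h=\kappa\tau^{m+6}=\kappa^q$. Let $\omega$ be a latent path of mesh $h$, and let
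$$\Psi(x,y)=\big(\Phi_{\kappa\zeta(y)\omega(y)}(x),y\big).$$
Since each $\omega(y)$ is standard Gaussian, $\mathbb E[f\circ\Psi]=Af$.

Write $f\circ\Psi-Af=F^0+F^1$, where $F^0$ comes from $f\mathbf 1_{(1-\tau)Z}$ and $F^1$ from $f\mathbf 1_{Z\setminus(1-\tau)Z}$. Both vanish off $Z$. A change of variables in each horizontal slice gives $\mathbb E\|F^1\|_2^2\le C\tau$.

In the coordinates $(\Theta(x),y)$, the map $\Psi$ is translation by $\kappa\zeta(y)\omega(y)$. In these coordinates $f\mathbf 1_{(1-\tau)Z}$ has squared $L^2$ norm at most $C\tau^{-m}$. Lemma 8, with $s_0=\kappa\tau$, gives functions $\tilde G,\tilde R$ for which the expected sum of squared norms is at most $Ch\kappa^{-1}\tau^{-m-1}=C\tau^5$.

Let $G_0,R_0$ be their pullbacks by $\Theta$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(1-\tau)Z$, supported in $(1-\tau/2)Z$, and with $|\nabla\chi|\le C/\tau$. For $G=\chi G_0\in H^1$,
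$$R:=f\circ\Psi-Af-\partial_yG=F^1+(1-\chi)F^0+\chi R_0-(\partial_y\chi)G_0.$$
The term $(1-\chi)F^0$ is bounded and supported on a set of measure at most $C\tau$. On the support of $\chi$ we have $\|D\Theta\|\le C\tau^{-2}$ and $\det D\Theta\ge1$. Hence
$$\mathbb E\big[\|\nabla_xG\|_2^2+\|R\|_2^2\big]\le C\tau+C\tau^{-4}\tau^5\le C\tau.$$

With probability at least $3/4$, the $O(1/h)$ nodes that affect $[-1,1]$ have norm at most $C\sqrt{\log(1/h)}\le C\kappa^{-1/2}$. By (A.3), $\Psi$ is then a $\kappa$-shear. Using Markov's inequality, we fix a realization for which this holds and
$$\|\nabla_xG\|_2+\|R\|_2\le C\kappa\eta. \tag{A.4}$$

**Step 3: a primitive of the average.** Let
$$g_1=Ag,\qquad r_1=Af-1-\partial_yg_1,\qquad e_1=\mathbb E[W\,e\circ\Psi^z].$$
Then $g_1\in H^1_{\rm loc}$ equals $g$ off $Z$. Since $\Psi^z$ preserves $y$, the chain rule gives
$$|\nabla_xg_1|\le\mathbb E\big[W\,|\nabla_xg|\circ\Psi^z\big],\qquad|\partial_yg_1-A\partial_yg|\le\mathbb E\big[(W-1)\,|\nabla_xg|\circ\Psi^z\big].$$
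As $\mathbb EW\le1+C\kappa$, it follows that
$$|\nabla_xg_1|\le(1+C\kappa)L+e_1,\qquad|r_1|\le C\kappa L+e_1. \tag{A.5}$$

On $Z/2$ we have $\zeta=1$, so there $A$ is convolution with $\gamma_\kappa$ in the coordinate $\Theta(x)$. In particular,
$$e_1(x,y)=\int_B\gamma_\kappa(\Theta x'-\Theta x)\,e^{C_0|\Theta x'-\Theta x|}\det D\Theta(x')\;e(x',y)\,dx'.$$
Since $|\Theta x|\le1$, Step 1 bounds the kernel by $C\kappa^{-m}$. Thus, on $Z/2$,
$$|\nabla_xAf|\le C/\kappa,\qquad e_1(x,y)\le C\kappa^{-m}\int_Be(x',y)\,dx'. \tag{A.6}$$

**Step 4: removing the excess from the core.** Define operators in the variable $y$ by
$$Sk(y)=\frac1\kappa\int_0^\kappa k(y-s)\,ds,\qquad Tk(y)=\int_0^\kappa\Big(1-\frac s\kappa\Big)k(y-s)\,ds.$$
They satisfy $\partial_yT=T\partial_y=1-S$ and $|Tk|\le\kappa S|k|$.

Take $\kappa\le1/6$. By (A.5), (A.6), and $\|e\|_{L^1(Z)}\le C\eta$, on $Z/3$ we have
$$Se_1\le C\kappa^{-d}\eta=C\kappa,\qquad|Sr_1|+|Tr_1|\le C\kappa(L+1),\qquad|T\nabla_xAf|\le C. \tag{A.7}$$

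Fix a smooth $\varphi$ with values in $[0,1]$, supported in $Z/3$ and equal to $1$ on $Z/4$. Set
$$g_2=(1-\varphi)g_1+\varphi\,\big(Sg_1+T(Af-1)\big)=g_1+\varphi\,Tr_1.$$
The first expression shows that $g_2\in H^1_{\rm loc}$. Differentiating gives
$$Af-1-\partial_yg_2=(1-\varphi)r_1+\varphi\,Sr_1-(\partial_y\varphi)\,Tr_1,$$
$$\nabla_xg_2=(1-\varphi)\nabla_xg_1+\varphi\,\big(S\nabla_xg_1+T\nabla_xAf\big)+(\nabla_x\varphi)\,Tr_1.$$
By (A.5) and (A.7), the bounds (3.2) hold with
$$g'=g_2+G,\qquad e'=(1-\varphi)e_1+|\nabla_xG|+|R|.$$

**Step 5: the new excess.** Jensen's inequality and a change of variables give
$$\int_Z(1-\varphi)^2e_1^2\le\mathbb E\Big[W^3\int_{\Psi^z(Z\setminus(Z/4))}e^2\Big].$$
If $\kappa|z|\le c$, then $\Psi^z$ moves points by less than $1/8$, and the domain of integration misses $Z/8$. Moreover, $\mathbb E[W^3-1]+\mathbb P(\kappa|z|>c)\le C\kappa$. Together with (A.4) and $\int_Ze^2\le C\eta^2$, this yields
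$$\int_Ze'^2\le\int_{Z\setminus(Z/8)}e^2+C\kappa\eta^2.$$
Since $\int_{Z/8}e^2=\eta^2|Z/8|$, inequality (3.3) follows for small $\kappa$. ∎

### A.5 Proof of Proposition 10

Let $\eta=\kappa^{d+1}$. For each Lebesgue point $w$ of $e^2$ with $e(w)>\eta$, let $\ell(w)$ be the largest $\ell\le1/2$ such that $\langle e^2\rangle_{w+\ell Z}\ge\eta^2$. The assumption on $\delta$ ensures that $\ell(w)<1/80$. The mean therefore equals $\eta^2$ at radius $\ell(w)$ and is smaller at all larger radii up to $1/2$.

The cylinders are the balls of a norm. By Vitali's lemma there are disjoint cylinders $Z_i=w_i+8\ell(w_i)Z$ whose concentric dilates $5Z_i$ cover $\{e>\eta\}$ up to a null set. They satisfy
$$\int_{5Z_i}e^2\le40^d\int_{Z_i/8}e^2,$$
where $Z_i/8$ is also concentric. Keep finitely many of them, carrying at least half of $\sum_i\int_{Z_i/8}e^2$, and let $\Omega$ be their union. Put
$$\Sigma=\sum_{i\text{ kept}}\int_{Z_i/8}e^2,\qquad\Sigma'=\int_{\{e\le\eta\}\setminus\Omega}e^2.$$
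Then
$$\|e\|_2^2\le2\cdot40^d\,\Sigma+\Sigma',\qquad|\Omega|=8^d\eta^{-2}\Sigma\le8^d\eta^{-2}\delta.$$

Apply Lemma 9 in each kept cylinder, rescaling $g$ and $\Psi$ so that first derivatives are unchanged. Off $\Omega$, set $\Psi=\mathrm{id}$, $g'=g$, and $e'=e\mathbf 1_{e>\eta}$. Since $\eta\le\kappa$, the bounds (3.2) now hold on the whole torus. Furthermore,
$$\|e'\|_2^2\le\|e\|_2^2-\tfrac12\Sigma-\Sigma'\le\Big(1-\frac1{4\cdot40^d}\Big)\delta.$$

Let $\beta=C\kappa(L+1)$ be the constant term in the first bound of (3.2). Let $r=f\circ\Psi-1-\partial_yg'$, and let $\bar r$ be its truncation to $[-\beta,\beta]$, so that $|r-\bar r|\le e'$. Take for $\sigma$ a mollification of $\bar r/(f\circ\Psi)$. Then $|\sigma|\le M\beta$, and
$$|(1-\sigma)f\circ\Psi-1-\partial_yg'|\le e'+|\bar r-\sigma\,f\circ\Psi|=:e^+.$$
The last term can be made arbitrarily small in $L^2$. The proposition follows with $g^+=g'$ and $\theta=1-1/(8\cdot40^d)$. ∎

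### A.6 Proof of Theorem 11

**The iteration.** Set $\kappa_j=\kappa_1j^{-4}$, $L_1=0$, and $L_{j+1}=(1+C\kappa_j)L_j+C$. Then $L_j\le Cj$, uniformly for $\kappa_1\le1$. The bound on $\sigma$ in Proposition 10 is thus at most $\varepsilon_j=C\kappa_1j^{-3}$ at step $j$.

Choose $\kappa_1\le c$ so small that $\prod_j(1\pm\varepsilon_j)\in[1/2,2]$. Then choose $\delta_1>0$ so small that $\delta_j=\delta_1\theta^{j-1}\le c\kappa_j^{2d+2}$ for every $j$.

By mollifying $1/f$, find a continuous $\lambda_1:\mathbb T^d\to[\Lambda^{-1},\Lambda]$ with $\|\lambda_1f-1\|_2^2\le\delta_1$. The function $f_1=\lambda_1f$ has the approximate primitive $(0,0,|f_1-1|)$. Repeated use of Proposition 10 gives
$$f_{j+1}=(1-\sigma_j)\,f_j\circ\Psi_j,$$
together with approximate primitives $(g_j,L_j,e_j)$ and sets $\Omega_j$ such that
$$\|e_j\|_2^2\le\delta_j,\qquad|\Omega_j|\le Cj^{8d+8}\theta^j. \tag{A.8}$$
The choice of $\kappa_1$ keeps every $f_j$ in $[M^{-1},M]$, so the induction continues.

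Let $\psi_1=\mathrm{id}$ and $\psi_{j+1}=\psi_j\circ\Psi_j$. Then
$$f_j=(\lambda_jf)\circ\psi_j,\qquad\lambda_{j+1}=\lambda_j\cdot(1-\sigma_j)\circ\psi_{j+1}^{-1}.$$
The functions $\lambda_j$ converge uniformly to a continuous positive function $\lambda$.

**The limiting shear.** We have $\sum_j\sqrt{\kappa_j}<\infty$. By (3.1), all compositions of consecutive $\Psi_j$ are uniformly bi-Lipschitz on horizontal slices, with Jacobians in $[1/C,C]$. The increments of $\psi_j$ and of $\psi_j^{-1}$ are therefore at most $C\sqrt{\kappa_j}$ in the uniform norm. The two sequences converge to mutually inverse homeomorphisms $\psi,\psi^{-1}$, homotopic to the identity.

The Jacobian of $\psi_j^{-1}$ is a product of continuous factors of the form $1+O(\sqrt{\kappa_i})$. It converges uniformly to a continuous positive function $J$, and
$$|\psi^{-1}(E)|=\int_EJ. \tag{A.9}$$

The matrices $D\Psi_i$ are block triangular, with off-diagonal block supported in $\Omega_i$. In their product, the off-diagonal block is a sum with one term for each $i$. That term is the off-diagonal block of $D\Psi_i$ multiplied by a bounded product of horizontal blocks. Changing variables in each term, and arguing in the same way for the inverses, we get
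$$\|D\psi_j^{\pm1}\|_p\le C+C\sum_i\kappa_i^{-q}|\Omega_i|^{1/p}.$$
By (A.8), the series converges for every finite $p$. Hence $\psi\in\mathcal G$.

**The limiting primitive.** We have $|\nabla g_j|\le Cj+2e_j$, and $\nabla g_{j+1}=\nabla g_j$ almost everywhere off $\Omega_j$. By (A.8), after subtracting their means, the $g_j$ converge in $H^1$ to some $g$.

Off $\bigcup_{i\ge j}\Omega_i$ we have $\nabla g=\nabla g_j$. Therefore
$$\big|\{|\nabla g|>Cj+2\}\big|\le\delta_j+\sum_{i\ge j}|\Omega_i|.$$
This decays exponentially in $j$. So $g\in W^{1,p}$ for every finite $p$, and in particular $g$ is continuous.

Approximating $f$ by continuous functions and using the Jacobian bounds shows that $f\circ\psi_j\to f\circ\psi$ in $L^2$. Passing to the limit in Definition 7 gives
$$(\lambda f)\circ\psi=1+\partial_yg\in[M^{-1},M]. \tag{A.10}$$

**The vertical transport.** Let $H(x,y)=(x,y+g(x,y))$. By (A.10) and continuity, $H$ is increasing and $M$-bi-Lipschitz on every vertical line. It is thus a homeomorphism of $\mathbb T^d$, and by Fubini's theorem it realizes $1+\partial_yg$.

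Write $H^{-1}(x,y)=(x,Y(x,y))$. The function $Y$ is $M$-Lipschitz in $y$, and
$$|Y(x+\xi,y)-Y(x,y)|\le M\,\big|g(x+\xi,Y(x,y))-g(x,Y(x,y))\big|.$$
After a change of variable in $y$, the $L^p$ norm of the right-hand side is at most $C|\xi|\,\|\nabla_xg\|_p$. Hence $H^{-1}\in W^{1,p}$ for every finite $p$, and $H\in\mathcal G$.

Finally, let $v=H\circ\psi^{-1}\in\mathcal G$. By (A.9) and (A.10), $|v(E)|=\int_E\lambda Jf$. Thus $v$ pushes $f$ forward to the density $\frac1{\lambda J}\circ v^{-1}$, which is continuous and positive. ∎
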